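\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Squared-Norm Empirical Processes in Banach Space\\ under Weak Moment Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the expected supremum of the empirical process of squared norms over a linear
class of Banach-space-valued functions, each having only $q>4$ moments. For a
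$d$-dimensional class and $n\ge d$ observations we determine the worst-case rate, with or
without a uniform bound on the class, up to constants depending on $q$. When the class is
indexed by a Euclidean ball and its moments are dominated by a quadratic form, we extend the
dimension-free form of Tikhomirov's covariance bound to every Banach space. The envelope is
then a Gaussian mean norm, and in spaces of cotype $2$ it can be reduced to the operator
norm. The main tool is an inequality for products of independent seminorms. We give
applications to sums of positive semidefinite matrices of arbitrary rank and to averages of
random convex sets.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let $X,X_1,\ldots,X_n$ be i.i.d.\ centered random vectors in $\R^D$ with covariance
$\Sigma$, and let $r(\Sigma)=\tr\Sigma/\norm{\Sigma}$ be the effective rank. The following
theorem builds on work of \citet{Bourgain}, \citet{ALPT} and \citet{MP}. Its isotropic case
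is essentially due to \citet{Tikhomirov}.

\begin{theorem}[\citealp{AZ}]
\label{thm:scalar}
Suppose that $q>4$ and $\norm{\ip{X}{x}}_{L_q}\le b\norm{\ip{X}{x}}_{L_2}$ for all $x$. If
$n$ exceeds a sufficiently large multiple of $r(\Sigma)$, then
\[
  \E\sup_{\norm{x}_2\le1}\Bigl|\frac1n\sum_{i=1}^n\ip{X_i}{x}^2-\E\ip{X}{x}^2\Bigr|
  \le C_q\Bigl\{b^2\norm{\Sigma}\sqrt{\frac{r(\Sigma)}{n}}
     +\frac{\E\max_i\norm{X_i}_2^2}{n}\Bigr\}.
\]
\end{theorem}

We ask what becomes of this theorem when the linear forms take values in a real Banach
space $(B,\norm{\cdot})$. Let $U,U_1,\ldots,U_n$ be i.i.d.\ random linear maps from $\R^D$
to $B$, and write $N(x)=\norm{Ux}$ and $N_i(x)=\norm{U_ix}$. Given a norm $|\cdot|$ on
$\R^D$ with unit ball $K$, the quantity of interest is the case $p=2$ of
\begin{equation}
\label{eq:Delta}
  \Delta_p=\E\sup_{x\in K}\Bigl|\frac1n\sum_{i=1}^nN_i(x)^p-\E N(x)^p\Bigr| .
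\end{equation}
\citet{VuLei} studied this process for general classes with subgaussian increments, by
reducing it to a theorem of \citet{Mendelson2010}. We assume a single finite moment, for each
$x$ separately. Throughout, $d$ is an integer with $1\le d\le n$, and one of the following
conditions holds.
\begin{itemize}
\item[(F)] $D=d$, the norm $|\cdot|$ is arbitrary, and
  $\norm{N(x)}_{L_q}\le\sigma(x):=|x|$ for all $x$.
\item[(E)] $D$ is arbitrary, $|\cdot|$ is the Euclidean norm, and
  $\norm{N(x)}_{L_q}\le\sigma(x):=(x^T\Sigma x)^{1/2}$ for all $x$, where $\Sigma\succeq0$,
  $\norm{\Sigma}\le1$ and $\tr\Sigma\le d$.
\end{itemize}
Condition (F) covers the unit ball of every $d$-dimensional subspace of $L_q(B)$. The symbol
$\lesssim$ hides constants depending only on $p$ and $q$, and never on $B$.

Under (F) with $q>4$, and with $N\le R$ on $K$ for some $R\in[1,\infty]$,
Theorem~\ref{thm:F} gives
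\begin{equation}
\label{eq:rate}
  \Delta_2\lesssim\sqrt{\frac dn}
  +\min\Bigl\{\frac{d}{n^{1-2/q}},\ R^{\frac4{q+2}}\Bigl(\frac dn\Bigr)^{\frac q{q+2}}\Bigr\}.
\end{equation}
Theorem~\ref{thm:lower} shows that this is the worst-case rate for all $n\ge d\ge2$ and all
$R$. For $R=\infty$ it is the rate that Theorem~\ref{thm:scalar} yields from moments alone,
so passing to a Banach space costs nothing. A uniform bound, however, helps less than in the
scalar case. For $R=\sqrt d$ the required sample size is of order $d^{1+2/q}$ rather than $d$.

Under (E) with $q>4$, Theorem~\ref{thm:E} restores the full form of
Theorem~\ref{thm:scalar} in every Banach space. The length $\norm{X_i}_2$ is replaced by
\[
  \ell(U_i)=\bigl(\E_Z\norm{U_iZ}^2\bigr)^{1/2},
\]
where $Z$ is a standard Gaussian vector. If $B$ has cotype $2$, the smaller operator norm
$\norm{U_i}$ can be used. This improvement is false if $B$ has no finite cotype. We leave
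open the remaining spaces, and we do not treat $\Delta_2$ for $q\le4$.

The method also applies to first powers. Under (F) we have $\Delta_1\lesssim\sqrt{d/n}$ for
every $q>2$. For $B=\R$ this remains true at $q=2$ by the contraction principle, but we show
that for general $B$ it fails there by a factor of order at least $\sqrt{\log\log d}$.

To our knowledge, earlier results do not reach this setting. The chaining bounds of
\citet{Mendelson2016} use moments whose order grows with the complexity of the class. For
Hilbert spaces $B$ the problem concerns sums of positive semidefinite matrices. There
\citet{Youssef} assumes tail bounds for projections of every rank, \citet{Zhivotovskiy}
assumes subexponential quadratic forms, and the general matrix inequalities of \citet{JMSW}
contain logarithms of the effective rank. \citet{JLLS} treat arbitrary seminorms but choose
the sampling distribution, and \citet{BM} replace the sample mean by another estimator.

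The scalar proofs use the fact that $k$ observations span a space of dimension at most $k$.
Here a single observation can already have full rank. Section~\ref{sec:products} gets around
this by counting polynomials of degree $k$.

\section{Products of Seminorms}
\label{sec:products}

Suprema over $K$ can be restricted to a countable dense subset, and auxiliary nets and
matrices are always chosen measurably.

\begin{definition}
For $w\in\R^n$, let $w_k^*$ be the $k$th largest of $|w_1|,\ldots,|w_n|$. In particular,
$N_k^*(x)$ is the $k$th largest of $N_1(x),\ldots,N_n(x)$.
\end{definition}

The dimension count in the next lemma is inspired by the use of tensor powers in
\citet{Barvinok}, \citet{Alon} and \citet{LN}. We multiply independent factors instead of
raising one factor to a power, so that no high moments are needed.

\begin{lemma}
\label{lem:product}
Let $q\ge2$, and let $N_1,\ldots,N_k$ be independent random seminorms.
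\begin{itemize}
\item[(a)] If $|\cdot|$ is a norm on $\R^d$ and $\norm{N_i(x)}_{L_q}\le|x|$ for all $i,x$, then
\[
  \E\sup_{|x|\le1}\prod_{i=1}^kN_i(x)^q\le\binom{d+k-1}{k}^{q/2}.
\]
\item[(b)] If $\norm{N_i(x)}_{L_q}^2\le x^T\Gamma x$ for all $i,x$, where $\norm{\Gamma}\le1$
and $\tr\Gamma\le k$, then, for an absolute constant $C$,
\[
  \E\sup_{\norm{x}_2\le1}\prod_{i=1}^kN_i(x)^q\le(Cq)^{qk/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Fix the seminorms and a point $x$. By the Hahn--Banach theorem there are linear forms $f_i$
with $f_i(x)=N_i(x)$ and $|f_i|\le N_i$. Their product $P$ is a homogeneous polynomial of
degree $k$, and
\begin{equation}
\label{eq:minorant}
  P(x)=\prod_iN_i(x),\qquad |P(y)|\le\prod_iN_i(y)\quad\text{for all }y.
\end{equation}

(a) The homogeneous polynomials of degree $k$ form a space of dimension
$m=\binom{d+k-1}{k}$. By the theorem of \citet{KW}, for any $m$-dimensional space of
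continuous functions on a compact set there is a probability measure $\mu$ on that set such
that $\sup P^2\le m\int P^2\,d\mu$ for every $P$ in the space. Apply this on the unit ball.
Jensen's inequality and \eqref{eq:minorant} give
\[
  \sup_{|x|\le1}\prod_iN_i(x)^q\le m^{q/2}\int\prod_iN_i(y)^q\,d\mu(y).
\]
The measure $\mu$ is not random, and by independence the integrand has expectation at most $1$.

(b) Let $\norm{x}_2=1$, and let $\mathrm{He}_k$ be the monic Hermite polynomial, whose
Gaussian second moment is $k!$. The derivative $\partial_x^kP$ is the constant $k!P(x)$, so
Gaussian integration by parts gives $k!P(x)=\E_Z P(Z)\mathrm{He}_k(\ip{x}{Z})$. Hence
$P(x)^2\le\E_ZP(Z)^2/k!$. Arguing as in (a), we bound the expectation in question by
$(k!)^{-q/2}\,\E\norm{\Gamma^{1/2}Z}_2^{qk}$. By Gaussian concentration the $L_{qk}$ norm of
$\norm{\Gamma^{1/2}Z}_2$ is at most $\sqrt k+C\sqrt{qk}$. Finally, $k!\ge(k/e)^k$.
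\end{proof}

We will use the following fact several times. For nonnegative random variables $W_k$,
\begin{equation}
\label{eq:maximal}
  \E W_k^{qk}\le c^{qk}\ \text{ for all }k\ge1
  \quad\Longrightarrow\quad \E\sup_kW_k^q\le2(2c)^q.
\end{equation}
Indeed, $\sup_k(W_k/2c)^q\le1+\sum_k(W_k/2c)^{qk}$.

\begin{lemma}
\label{lem:order}
Assume \textup{(F)} or \textup{(E)} with $q\ge2$. There is a random variable $W\ge1$ with
$\E W^q\lesssim1$ such that
\[
  N_k^*(x)\le W\Bigl(\frac nk\Bigr)^{1/q}\Bigl(\sigma(x)+\sqrt{\frac dk}\,|x|\Bigr)
  \qquad\text{for all $x$ and all $k\le n$}.
\]
\end{lemma}

\begin{proof}
Put $\rho_k(x)^2=\sigma(x)^2+(d/k)|x|^2$. We claim that for each set $I$ of $k$ indices,
\[
  \E\sup_{\rho_k(x)\le1}\prod_{i\in I}N_i(x)^q\le(Cq)^{qk/2}.
\]
Under (F) this follows from Lemma~\ref{lem:product}(a), since
$\binom{d+k-1}{k}\le e^k(1+d/k)^k$. Under (E), let $\lambda_j$ be the eigenvalues of $\Sigma$.
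In a basis that is orthonormal for $\rho_k$, the form $\sigma^2$ has eigenvalues
$\lambda_j/(\lambda_j+d/k)$. They are at most $1$ and their sum is at most $k$, so
Lemma~\ref{lem:product}(b) applies.

Now $N_k^*(x)^{qk}\le\sum_{|I|=k}\prod_{i\in I}N_i(x)^q$ and $\binom nk\le(en/k)^k$. Thus
\eqref{eq:maximal} applies to $W_k=(k/n)^{1/q}\sup_{\rho_k(x)\le1}N_k^*(x)$, and we take
$W=\max(1,W_1,\ldots,W_n)$.
\end{proof}

\section{Symmetrization}
\label{sec:symmetrization}

The next lemma reduces \eqref{eq:Delta} to the $d$ largest summands. As in
\citet{Mendelson2010,Mendelson2016}, each link of a chain is split into its largest
coordinates and the rest. Lemma~\ref{lem:order} supplies the control of both parts.

\begin{lemma}
\label{lem:reduction}
Assume \textup{(F)} or \textup{(E)}, with $p\ge1$ and $q>2p$. Then
\[
  n\Delta_p\lesssim\sqrt{dn}+\E\sup_{x\in K}\sum_{k\le d}N_k^*(x)^p.
\]
\end{lemma}

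\begin{proof}
Let $\theta=p/q<1/2$, $\lambda=(n/d)^{1/q}$ and $h_i(x)=(N_i(x)\wedge\lambda)^p$. Note that
$d\lambda^p\le\sqrt{dn}$.

Consider first the remainder $(N_i(x)^p-\lambda^p)_+$ for $x\in K$. Its mean is at most
$\lambda^{p-q}=d\lambda^p/n$. For $k>d$, Lemma~\ref{lem:order} gives
$N_k^*(x)\le2W(n/k)^{1/q}$, which exceeds $\lambda$ only when $k<k_1:=(2W)^qd$. Therefore
\[
  \sum_{k>d}(N_k^*(x)^p-\lambda^p)_+\le(2W)^p\sum_{k<k_1}(n/k)^\theta
  \lesssim k_1\lambda^p=(2W)^qd\lambda^p .
\]
The remainder thus obeys the bound in the statement. By symmetrization it is enough to prove,
for independent random signs $\epsilon_i$ and a fixed sample, that
\begin{equation}
\label{eq:rademacher}
  \E_\epsilon\sup_{x\in K}\Bigl|\sum_i\epsilon_ih_i(x)\Bigr|\lesssim W^p\sqrt{dn}.
\end{equation}

For $x\in K$ we have $N_k^*(x)\wedge\lambda\le2W(n/k)^{1/q}$ for every $k$. Given $x,y\in K$,
put $w_i=h_i(x)-h_i(y)$. Then
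\[
  |w_i|\le p\max\{N_i(x)\wedge\lambda,\,N_i(y)\wedge\lambda\}^{p-1}N_i(x-y).
\]
There are fewer than $j$ indices at which one of the three sequences on the right exceeds its
$\lceil j/3\rceil$th largest value. Hence Lemma~\ref{lem:order} yields
\[
  w_j^*\lesssim W^p(n/j)^\theta\bigl(\sigma(x-y)+\sqrt{d/j}\bigr).
\]
Since $0<\theta<1/2$, summation gives, for $1\le k\le n$,
\begin{equation}
\label{eq:link}
  \sum_{j\le k}w_j^*+\sqrt k\Bigl(\sum_{j>k}(w_j^*)^2\Bigr)^{1/2}
  \lesssim W^p\Bigl(\sqrt{kn}\,\sigma(x-y)+\sqrt{dk}\,(n/k)^\theta\Bigr).
\end{equation}
By Hoeffding's inequality, for $t\ge1$ the sum $|\sum_i\epsilon_iw_i|$ exceeds $t$ times the
left side of \eqref{eq:link} with probability at most $2e^{-t^2k/2}$.

There are maps $\pi_s:K\to K$ such that $\pi_0=0$, $\pi_s$ takes at most $2^{2^s}$ values, and
\begin{equation}
\label{eq:gamma}
  \sup_{x\in K}\sum_{s\ge0}2^{s/2}\sigma(x-\pi_sx)\lesssim\sqrt d .
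\end{equation}
Under (F) this holds because $K$ has $u$-nets of size $(3/u)^d$ for $u\le1$. Under (E) it
follows from the majorizing measure theorem \citep[Theorem 2.1.1]{Talagrand}, because
$\E\sup_{x\in K}\ip{Z}{\Sigma^{1/2}x}\le\sqrt d$.

Let $2^m\le n<2^{m+1}$. For $1\le s\le m$, apply the tail bound with $k=2^s$ to each of the
at most $4^k$ pairs $(\pi_sx,\pi_{s-1}x)$. For $t\ge3$ the total failure probability is
$\lesssim e^{-t^2/2}$. For the last link $(x,\pi_mx)$, use \eqref{eq:link} with $k=n$, which
bounds $\sum_i|w_i|$. Off the failure event, adding the links and using \eqref{eq:gamma} gives
\[
  \sup_{x\in K}\Bigl|\sum_i\epsilon_ih_i(x)\Bigr|
  \lesssim tW^p\Bigl(\sqrt{dn}+\sum_{s\le m}\sqrt{d2^s}\,(n/2^s)^\theta\Bigr)
  \lesssim tW^p\sqrt{dn}.
\]
Integration in $t$ proves \eqref{eq:rademacher}.
\end{proof}

We can now prove the first of the two main upper bounds.

\begin{theorem}
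\label{thm:F}
Let $B$ be any Banach space and let $n\ge d$. Assume \textup{(F)} with $p\ge1$ and $q>2p$,
and suppose that $\sup_{x\in K}N(x)\le R$ almost surely, where $1\le R\le\infty$. Then
\[
  \Delta_p\lesssim\sqrt{\frac dn}+\frac1n\sum_{k=1}^d
  \min\Bigl\{R,\ \Bigl(\frac nk\Bigr)^{1/q}\Bigl(\frac dk\Bigr)^{1/2}\Bigr\}^p .
\]
In particular, \eqref{eq:rate} holds if $q>4$, and $\Delta_1\lesssim\sqrt{d/n}$ if $q>2$.
\end{theorem}

\begin{proof}
The displayed bound follows from Lemmas~\ref{lem:order} and~\ref{lem:reduction}. For $p=1$
the sum is $\lesssim d(n/d)^{1/q}\le\sqrt{dn}$, because $1/q+1/2<1$. For $p=2$ it is at most
$dn^{2/q}\sum_kk^{-1-2/q}\lesssim dn^{2/q}$. If $R<\infty$, put
\begin{equation}
\label{eq:k0}
  k_0=\bigl(dn^{2/q}/R^2\bigr)^{q/(q+2)} .
\end{equation}
The sum is then also at most $R^2\int_0^\infty\min\{1,(k_0/u)^{1+2/q}\}\,du\lesssim k_0R^2$,
and $k_0R^2/n$ is the last expression in \eqref{eq:rate}.
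\end{proof}

\section{Decoupling}
\label{sec:decoupling}

\begin{definition}
The space $B$ has \emph{cotype $2$} if there is a constant $C_B\ge1$ such that
$\sum_j\norm{b_j}^2\le C_B^2\,\E\norm{\sum_jZ_jb_j}^2$ for all finite sequences in $B$, where
the $Z_j$ are independent standard Gaussian variables.
\end{definition}

Hilbert spaces have cotype $2$ with $C_B=1$. Other examples are $L_r$ and the Schatten
classes $S_r$ for $1\le r\le2$. Each part of the following theorem contains
Theorem~\ref{thm:scalar}.

\begin{theorem}
\label{thm:E}
Assume \textup{(E)} with $q>4$, and let $n\ge d$.
\begin{itemize}
\item[(a)] For every Banach space $B$,
\[
  \Delta_2\lesssim\sqrt{\frac dn}+\frac{\E\max_i\ell(U_i)^2}{n}.
\]
\item[(b)] If $B$ has cotype $2$, then
\[
  \Delta_2\lesssim C_B\sqrt{\frac dn}+\frac{\E\max_i\norm{U_i}^2}{n}.
\]
\end{itemize}
\end{theorem}

The proof decouples a sparse quadratic form, as do the scalar arguments cited in the
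introduction. Random thinning, in the manner of Maurey's empirical method, plays the part of
the sparsification step of \citet{Tikhomirov}. Write
\[
  F_i=\{f\in\R^D:\ip{f}{x}\le N_i(x)\text{ for all }x\},\qquad
  R=\max_i\norm{U_i},\qquad L=\max_i\ell(U_i).
\]
The set $F_i$ is compact, convex and symmetric, and its support function is $N_i$. Every
$f\in F_i$ satisfies $|f|\le R$, and $R\le L$ because $|f|^2=\E\ip{f}{Z}^2$. Fix an integer
$\nu=\nu(q)\ge1$ such that
\[
  \kappa:=(1+1/\nu)/q<1/4 .
\]
Let $\cJ\subset\{1,\ldots,n\}$ be a random set that is independent of the sample. Denote by
$\widetilde N_s(y)$ the $s$th largest of the numbers $N_i(y)$, $i\notin\cJ$, or $0$ if there
are fewer than $s$ of them.

\begin{lemma}
\label{lem:sparse}
Assume \textup{(E)} with $q>4$. There is a random variable $V\ge0$ with $\E V^q\lesssim1$ and
the following property. Let $J\subset\cJ$ be nonempty, let $s\ge\nu|J|$ be an integer, and
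let $y=\sum_{j\in J}b_jf_j$ with $b_j\ge0$ and $f_j\in F_j$.
\begin{itemize}
\item[(a)] There is a vector $y'$ with $|y-y'|\lesssim L\norm{b}_1/\sqrt s$ and
  $\widetilde N_s(y')\le V(n/s)^\kappa|y'|$.
\item[(b)] If $B$ has cotype $2$, then
\[
  \widetilde N_s(y)\le V\Bigl(\frac ns\Bigr)^\kappa
  \Bigl\{|y|+C_B\norm{b}_2\Bigl(\frac1s\sum_{j\in J}\ell(U_j)^2\Bigr)^{1/2}\Bigr\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $s\le n$. Condition on $\cJ$ and on $(U_j)_{j\in\cJ}$. For each part we define
a variable $V_{J,s}$ that can stand in place of $V(n/s)^\kappa$ for the given pair $(J,s)$,
and that satisfies
\begin{equation}
\label{eq:VJs}
  \E V_{J,s}^{qs}\le C_q^s(n/s)^s .
\end{equation}
This is enough. The number of sets $J$ with $|J|\le s/\nu$ is at most
$(e\nu n/s)^{s/\nu}\le e^s(n/s)^{s/\nu}$, so \eqref{eq:maximal} applies to the variables
$(s/n)^\kappa\max_JV_{J,s}$, and we let $V$ be their supremum.

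(a) By homogeneity take $\norm{b}_1=1$. Round each $b_j$ up to a multiple $w_j$ of $1/|J|$.
Then $\sum_jw_j\le2$, there are at most $8^{|J|}$ possible vectors $w$, and
$y\in\sum_jw_jF_j$. This Minkowski sum has Gaussian width
$\sum_jw_j\E_ZN_j(Z)\le2\max_{j\in J}\ell(U_j)$. By Sudakov's inequality
\citep[Theorem 3.18]{LT}, a set of width $\omega$ is covered by $e^s$ Euclidean balls of
radius $C\omega/\sqrt s$. Collecting the centers gives a set $\mathcal N$ of at most $(8e)^s$
points, which depends only on $s$ and $(U_j)_{j\in J}$. Let $y'$ be the center nearest to $y$,
and put
\[
  V_{J,s}=\max_{z\in\mathcal N\setminus\{0\}}\widetilde N_s(z)/|z| .
\]
For fixed $z$, independence gives $\E\widetilde N_s(z)^{qs}\le\binom ns|z|^{qs}$. This proves
\eqref{eq:VJs}.

(b) If $\sum_lx_lx_l^T\preceq I$, then the cotype inequality and Jensen's inequality give
\[
  \sum_lN_j(x_l)^2\le C_B^2\,\E_ZN_j\Bigl(\sum_lZ_lx_l\Bigr)^2\le C_B^2\ell(U_j)^2 .
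\]
That is, the $2$-summing norm of $U_j$ is at most $C_B\ell(U_j)$. Pietsch's domination
theorem \citep[Theorem 2.12]{DJT} then provides $H_j\succeq0$ with $N_j(x)^2\le x^TH_jx$ for
all $x$ and $\tr H_j\le C_B^2\ell(U_j)^2$. Put $H=\sum_{j\in J}H_j$ and $\tau=\tr H$. We may
assume $\tau>0$. Since $\ip{y}{x}\le\norm{b}_2(x^THx)^{1/2}$ for all $x$, the vector $y$ lies
in the range of $H$ and $y^TH^+y\le\norm{b}_2^2$, where $H^+$ is the pseudoinverse.

On the range of $H$ define
\[
  \rho(z)^2=|z|^2+(\tau/s)\,z^TH^+z,\qquad V_{J,s}=\sup_{\rho(z)\le1}\widetilde N_s(z).
\]
Then $\rho(y)$ is at most the expression in braces. In a basis that is orthonormal for
$\rho$, the form $|z|^2$ has eigenvalues $h/(h+\tau/s)$, where $h$ runs over the positive
eigenvalues of $H$. They are at most $1$ and their sum is at most $s$. Applying
Lemma~\ref{lem:product}(b) to each set of $s$ indices outside $\cJ$ proves \eqref{eq:VJs}.
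\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:E}]
By Lemma~\ref{lem:reduction} we must bound the expectation of
\[
  M=\sup_{x\in K}\sum_{k\le d}N_k^*(x)^2=\max\Bigl|\sum_ia_if_i\Bigr|^2 ,
\]
where the maximum is over $f_i\in F_i$ and over nonnegative vectors $a$ with $\norm{a}_2\le1$
and at most $d$ nonzero entries. Fix the sample and a maximizer. Rank the $d$ largest entries
of $a$ in decreasing order. For $u\ge0$ with $2^u\le d$, let $I_u$ consist of the indices whose
rank lies in $[2^u,2^{u+1})$, and put $\beta_u=2^{u/2}\max_{i\in I_u}a_i$. Then
$\sum_{i\in I_u}a_i^2\le\beta_u^2$. Comparing each block with the preceding one gives
$\sum_u\beta_u^2\le3$.

\emph{Step 1: thinning.} Let $\cJ$ contain each index independently with probability
$\delta=1/(216^2\nu)$, and write $\E'$ for expectation over $\cJ$ alone. Set
\[
  y_u=\frac1\delta\sum_{j\in I_u\cap\cJ}a_jf_j,\qquad Y_u=y_0+\cdots+y_u,\qquad Y_{-1}=0,
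  \qquad M'=M+R^2/\delta .
\]
Splitting the second moments into squared mean and variance shows that
\begin{equation}
\label{eq:second}
  \E'|y_u|^2\le\beta_u^2M',\qquad \E'|Y_u|^2\le M' .
\end{equation}
Let $S_k(y)$ be the sum of the $k$ largest numbers $N_i(y)$, $i\notin\cJ$. This is a seminorm
in $y$. It satisfies $S_{2k}\le2S_k$, and $S_k(y)\le\sqrt{kM}\,|y|$ for $k\le d$. Expanding the
square in the definition of $M$ gives
\[
  M=\sum_ia_i^2|f_i|^2+\frac1{1-\delta}\,
  \E'\sum_u\sum_{i\in I_u\setminus\cJ}a_i\ip{f_i}{Y_u+Y_{u-1}} .
\]
With $Q_u=2^{-u/2}\E'S_{2^u}(Y_u)$ and $Q_{-1}=0$, it follows that
\begin{equation}
\label{eq:MQ}
  M\le R^2+2\sum_u\beta_u\bigl(Q_u+\sqrt2\,Q_{u-1}\bigr)\le R^2+9\norm{Q}_2 .
\end{equation}

\emph{Step 2: one scale.} Let $J_v=\cJ\cap(I_0\cup\cdots\cup I_v)$. Put
$s_v=\nu|J_v|+\lfloor\delta2^v\rfloor$ if $J_v\ne\emptyset$, and $s_v=0$ otherwise. Then
\begin{equation}
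\label{eq:sv}
  s_v\le3\nu2^v,\qquad \E's_v\le3\nu\delta2^v,\qquad
  s_v\ge\delta2^v\ \text{ if }J_v\ne\emptyset .
\end{equation}
We claim that there are vectors $Y_v'$ with $|Y_v-Y_v'|\le e_v$ such that all but at most
$s_v$ of the numbers $N_i(Y_v')$, $i\notin\cJ$, are bounded by
\[
  t_v=C_qV(n/2^v)^\kappa(|Y_v|+r_v).
\]
Here $e_v$ and $r_v$ do not depend on $\cJ$, and are specified next. If $J_v$ is empty, take
$Y_v'=Y_v=0$. Otherwise apply Lemma~\ref{lem:sparse} with $J=J_v$, $s=s_v$ and $b_j=a_j/\delta$.

For part (a) of the theorem, $\norm{b}_1\le\delta^{-1}\sum_{u\le v}2^{u/2}\beta_u$. By
Lemma~\ref{lem:sparse}(a) and Young's convolution inequality we may take
\begin{equation}
\label{eq:case-a}
  r_v=e_v=C_qL\sum_{u\le v}2^{(u-v)/2}\beta_u,\qquad\text{and then}\quad\norm{e}_2\lesssim L .
\end{equation}
For part (b), Minkowski's inequality gives $\norm{\ell(U)^2}_{L_{q/2}}\le\E\sigma(Z)^2\le d$.
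The $k$th largest $\ell_k^*$ of the numbers $\ell(U_i)$ therefore satisfies
$\E(\ell_k^*)^{qk}\le\binom nkd^{qk/2}$. By \eqref{eq:maximal}, we have
$\ell_k^*\le W'\sqrt d\,(n/k)^{1/q}$ for all $k$, with $\E W'^q\lesssim1$. As $|J_v|<2^{v+1}$,
\[
  \sum_{j\in J_v}\ell(U_j)^2\lesssim W'^2d\,2^v(n/2^v)^{2/q}.
\]
By Lemma~\ref{lem:sparse}(b) we may take $Y_v'=Y_v$ and
\begin{equation}
\label{eq:case-b}
  e_v=0,\qquad r_v=C_BW'\sqrt d\,(n/2^v)^{1/q}.
\end{equation}

\emph{Step 3: summing the scales.} For $k\le d$ the claim gives
$S_k(Y_v')\le kt_v+S_{k\wedge s_v}(Y_v')$. Replacing $Y_v'$ by $Y_v=y_v+Y_{v-1}$ on both sides,
we obtain
\[
  S_k(Y_v)\le kt_v+2\sqrt{kM}\,e_v+\sqrt{s_vM}\,|y_v|+S_{k\wedge s_v}(Y_{v-1}).
\]
Iterate this inequality, starting from $v=u$ and $k=2^u$. By \eqref{eq:sv}, the value of $k$
at stage $v$ is at most $6\nu2^v$. By \eqref{eq:second}, \eqref{eq:sv} and the
Cauchy--Schwarz inequality, $\E'\sqrt{s_v}\,|y_v|\le\beta_v\sqrt{3\nu\delta2^vM'}$. Hence
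\[
  Q_u\le\sum_{v\le u}2^{(v-u)/2}
  \Bigl(6\nu2^{v/2}\E't_v+2\sqrt{6\nu M'}\,e_v+\sqrt{3\nu\delta}\,\beta_vM'\Bigr).
\]
Apply Young's inequality, noting that $\sum_{j\ge0}2^{-j/2}<4$. The last term contributes at
most $108\sqrt{\nu\delta}\,M'=M'/2$ to $9\norm{Q}_2$, and can be absorbed on the left of
\eqref{eq:MQ}. With $\bar V=(\E'V^2)^{1/2}$, another use of \eqref{eq:second} leaves
\begin{equation}
\label{eq:final}
  M'\lesssim R^2+\sqrt{M'}\,\norm{e}_2
  +\bar V\sum_{2^v\le d}2^{v/2}(n/2^v)^\kappa\bigl(\sqrt{M'}+r_v\bigr).
\end{equation}
Since $\kappa<1/4$ and $\kappa+1/q<1/2$,
\[
  \sum_{2^v\le d}2^{v/2}(n/2^v)^\kappa\lesssim(dn)^{1/4},\qquad
  \sum_{2^v\le d}2^{v/2}(n/2^v)^{\kappa+1/q}\lesssim\sqrt n .
\]
Insert \eqref{eq:case-a} or \eqref{eq:case-b} into \eqref{eq:final}, and solve the resulting
quadratic inequality in $\sqrt{M'}$. This gives, respectively,
\[
  M\lesssim L^2+\bar V^2\sqrt{dn}
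  \qquad\text{and}\qquad
  M\lesssim R^2+\bigl(\bar V^2+C_B\bar VW'\bigr)\sqrt{dn}.
\]
Both $\E\bar V^2$ and $\E W'^2$ are $\lesssim1$, so taking expectations completes the proof.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
\leavevmode
\begin{itemize}
\item[(a)] Let $q>4$, $n\ge d\ge2$ and $1\le R\le\infty$. There is an example satisfying
  \textup{(F)}, with $N\le R$ on $K$, for which $\Delta_2$ is at least $c_q>0$ times the
  right side of \eqref{eq:rate}.
\item[(b)] Let $q>4$, and suppose that $B$ has no finite cotype. For all large $n=d$ there is
  an example satisfying \textup{(E)} with $\norm{U}\le\sqrt d$ and
  $\Delta_2\gtrsim d^{2/(q+2)}/\log d$.
\item[(c)] For all large $d$ and all $n\ge d$ there is an example satisfying \textup{(F)} with
  $q=2$ and $B=\ell_\infty$ for which $\Delta_1\gtrsim\sqrt{d\log\log d/n}$.
\end{itemize}
\end{theorem}

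\begin{proof}
(a) Let $K=[-1,1]^d$. First take $N(x)=|x_j|$ with $j$ uniform. The supremum over
$x\in\{0,1\}^d$ is the total variation distance between the empirical and uniform laws of $j$.
Its mean is $\gtrsim\sqrt{d/n}$.

For the second term of \eqref{eq:rate}, let $k=\max(1,\lfloor k_0\rfloor)$ with $k_0$ as in
\eqref{eq:k0}. That term is at most $2\phi/n$, where $\phi=\min\{kR^2,d(n/k)^{2/q}\}$. If
$k>d/2$, then $\phi\lesssim\sqrt{dn}$ and the first example suffices. Otherwise choose $k$
disjoint blocks of $b=\lfloor d/k\rfloor\ge2$ coordinates, and let
$h=\min\{R,\sqrt{b/q}\,(n/k)^{1/q}\}$. Select at most one block, each with probability $1/n$.
Put
\[
  N(x)=\frac hb\Bigl|\sum_{j\text{ in the selected block}}\epsilon_jx_j\Bigr|
\]
with independent random signs, and $N=0$ if no block is selected. On $K$ we have $N\le R$,
$\norm{N(x)}_{L_q}\le1$ by Khintchine's inequality, and $n\E N(x)^2\le kh^2/b$. On each block
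that occurs in the sample, let $x$ copy the signs of its first occurrence. The expected number
of such blocks is at least $(1-1/e)k$. Hence
$n\Delta_2\ge(1-1/e-1/2)kh^2\gtrsim\phi$. The better of the two examples proves (a).

The other two parts use the following observation. Suppose that each of the $n$ observations
is active with probability $k/n$, where $k\ge1$ is an integer. Suppose also that an active
observation retains each point of a set $S$ independently with probability $\rho$, where
$|S|\rho^k\ge1$. Then
\begin{equation}
\label{eq:common}
  \mathbb P(\text{some point of $S$ is retained by at least $k$ observations})\ge1/4 .
\end{equation}
Indeed, at least $k$ observations are active with probability at least $1/2$. Given this, the
first $k$ of them retain a common point with probability at least $1-1/e$.

(b) Let $k=\lfloor d^{2/(q+2)}/\log d\rfloor$ and $t=qk\log d$. There is a family $S$ of
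$\lceil e^t\rceil$ unit vectors in $\R^d$ such that, for each unit vector $x$, fewer than $d$
members satisfy $|\ip{y}{x}|>4\sqrt{t/d}$. To see this, draw the members independently from
$\{\pm d^{-1/2}\}^d$. A violation would give a signed sum $z$ of $d$ members with
$\norm{z}_2^2>16td$. There are at most $(4e^t)^d$ such sums, and each satisfies
$\E\exp(\norm{z}_2^2/4)\le2^{d/2}$. The union bound is therefore less than $1$.

Let an observation be active with probability $k/d$, and let $\rho=d^{-q}$. Put
$N(x)=\sqrt d\max_y|\ip{y}{x}|$, the maximum being over the retained points, and $N=0$ if
there are none. For unit vectors $x$,
\[
  \E N(x)^q\le(k/d)(4\sqrt t)^q+d\rho\,d^{q/2}\lesssim1 .
\]
By \eqref{eq:common}, $\E\sup_{x\in K}n^{-1}\sum_iN_i(x)^2\ge k/4$. The seminorm $N$ comes
from a map into $\ell_\infty^{|S|}$. By the Maurey--Pisier theorem
\citep[Theorem 14.1]{DJT}, this space embeds into $B$ with distortion at most $2$. Dividing
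the resulting map by a constant depending on $q$ gives (E) with $\Sigma=I$, and
$\Delta_2\ge c_qk-1$.

(c) Let $j$ range over the integers with $2\le j\le\frac12\log_{16}d$. Put
\[
  t_j=16^{-j}d\ge\sqrt d,\qquad k_j=\lfloor t_j/(3j)\rfloor,\qquad
  \Lambda=\sum_j1/j\asymp\log\log d .
\]
There are disjoint sets $S_j$ of $\lceil e^{t_j}\rceil$ Euclidean unit vectors such that
\[
  |\ip{y}{y'}|\le2\cdot4^{-\max(j,j')}\qquad\text{for distinct }y\in S_j,\ y'\in S_{j'} .
\]
Choose the points one at a time, in decreasing order of $j$. By Hoeffding's inequality, a
random point of $\{\pm d^{-1/2}\}^d$ violates a constraint with probability at most
$\sum_{j'}4e^{t_{j'}}e^{-2t_{j'}}<1$, so the choice is always possible.

Let $T=\{\sum_j2^jy_j:y_j\in S_j\}$. For $x=\sum_j2^jy_j\in T$ and $y\in S_j$,
\begin{equation}
\label{eq:crosstalk}
  \bigl|2^{-j}\ip{y}{x}-\mathbf 1\{y=y_j\}\bigr|
  \le2^{1-j}\sum_{j'}2^{j'}4^{-\max(j,j')}\le6\cdot4^{-j}.
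\end{equation}
An observation selects at most one level, level $j$ with probability $k_j/n$. It then retains
each point of $S_j$ independently with probability $16^{-j}$, and we put
\[
  N(x)=16^jh\max_{y\text{ retained}}2^{-j}|\ip{y}{x}|,\qquad h=\sqrt{n/(17d\Lambda)} .
\]
As before, $N=0$ if nothing is retained. For $x\in T$, \eqref{eq:crosstalk} shows that the
$L_2$ norm of $N(x)$, conditionally on level $j$, is at most $7\cdot4^jh$. Thus
\[
  \E N(x)^2\le\frac{49h^2}{n}\sum_j16^jk_j\le1,\qquad
  n\E N(x)\le7h\sum_j4^jk_j\le hd .
\]
Hence (F) holds with $q=2$ when $K$ is the convex hull of $T$, $-T$ and a sufficiently small
ball about the origin.

Since $|S_j|16^{-jk_j}\ge1$, \eqref{eq:common} applies at every level. Choose $y_j$ to be a
point of $S_j$ that is retained most often, and let $x=\sum_j2^jy_j$. By
\eqref{eq:crosstalk}, each observation that retains $y_j$ has $N_i(x)\ge16^jh/2$. For large
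$d$ we have $k_j\ge t_j/(6j)$, and therefore
\[
  n\Delta_1\ge\frac h8\sum_j16^jk_j-hd\ge hd\Bigl(\frac\Lambda{48}-1\Bigr)
  \gtrsim\sqrt{dn\Lambda}. \qedhere
\]
\end{proof}

In part (a) we may replace $N(x)^2$ by $(N(x)^2+|x|^2)/2$. This halves $\Delta_2$ and ensures
that $\norm{N(x)}_{L_q}\le|x|\le\sqrt2\norm{N(x)}_{L_2}$. The lower bound therefore persists
under the moment equivalence assumed in Theorem~\ref{thm:scalar}.

\section{Random Matrices and Convex Sets}
\label{sec:applications}

Let $A$ be a random positive semidefinite matrix. One can reduce a sum of copies of $A$ to
Theorem~\ref{thm:scalar} through the vector $A^{1/2}Z$, but the resulting envelope is the
trace of $A$. Theorem~\ref{thm:E}(b) gives the operator norm, whatever the rank.

\begin{corollary}
Let $A,A_1,\ldots,A_n$ be i.i.d.\ positive semidefinite matrices with mean $\Sigma\ne0$.
Suppose that $\norm{x^TAx}_{L_s}\le b\,x^T\Sigma x$ for some $s>2$ and all $x$. If
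$n\ge r(\Sigma)$, then
\[
  \E\Bigl\lVert\frac1n\sum_{i=1}^nA_i-\Sigma\Bigr\rVert
  \le C_s\Bigl\{b\norm{\Sigma}\sqrt{\frac{r(\Sigma)}n}+\frac{\E\max_i\norm{A_i}}n\Bigr\}.
\]
\end{corollary}

\begin{proof}
The map $U=(A/(b\norm{\Sigma}))^{1/2}$ takes values in a Hilbert space. It satisfies (E) with
$q=2s$, the matrix $\Sigma/\norm{\Sigma}$ and $d=\lceil r(\Sigma)\rceil$. Apply
Theorem~\ref{thm:E}(b).
\end{proof}

The second application gives a rate in the law of large numbers of \citet{AV}. For a compact
convex set $\mathcal A\subset\R^d$, let $h_{\mathcal A}(x)=\max_{a\in\mathcal A}\ip{a}{x}$.
The mean $\E\mathcal A$ of a random set is the convex set with support function
$\E h_{\mathcal A}$. Equip $\R^d$ with any norm, and let $K$ be the dual unit ball. The
Hausdorff distance is then
$d_H(\mathcal A,\mathcal A')=\sup_{x\in K}|h_{\mathcal A}(x)-h_{\mathcal A'}(x)|$.

\begin{corollary}
Let $\mathcal A,\mathcal A_1,\ldots,\mathcal A_n$ be i.i.d.\ nonempty compact convex subsets
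of a $d$-dimensional normed space. Suppose that $q>2$ and
$\norm{h_{\mathcal A}(x)}_{L_q}\le b$ for all $x\in K$. If $n\ge d$, then
\[
  \E\,d_H\Bigl(\frac{\mathcal A_1+\cdots+\mathcal A_n}{n},\ \E\mathcal A\Bigr)
  \le C_q\,b\sqrt{\frac dn}.
\]
For $q=2$ no such bound holds with a constant independent of $d$.
\end{corollary}

\begin{proof}
Scale so that $b=1/2$. The seminorm $N(x)=\max\{h_{\mathcal A}(x),h_{\mathcal A}(-x)\}$
satisfies (F). Let $h_i(x)$ be the point of $[-\lambda,\lambda]$ nearest to
$h_{\mathcal A_i}(x)$, where $\lambda=(n/d)^{1/q}$. Then
\[
  h_i(0)=0,\qquad |h_i(x)-h_i(y)|\le N_i(x-y),\qquad
  |h_{\mathcal A_i}(x)-h_i(x)|\le(N_i(x)-\lambda)_+ .
\]
For $p=1$ these are the only properties of $h_i$ used in the proof of
Lemma~\ref{lem:reduction}, so the bound follows as in Theorem~\ref{thm:F}. For the last
assertion, take the random set whose support function is the seminorm of
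Theorem~\ref{thm:lower}(c).
\end{proof}

\end{document}
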